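# A randomized Newton-like primal-dual method with square-root dimension dependence for bounded saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Primal-dual splitting methods solve a saddle point problem through decoupled proximal subproblems, which are often the dominant cost. We ask how many subproblems are needed by a Newton-like method, meaning one that chooses the proximal matrices and receives the derivative of each subproblem solution. We treat arbitrary nonsmooth convex terms on bounded sets of total dimension $d$. Our randomized prediction-correction method reaches relative duality gap $\epsilon$, with probability at least $2/3$, after $\mathcal O(\sqrt d\,\log(d/\epsilon)\log^4(d\log(1/\epsilon)))$ exact subproblem solves. Up to logarithms this is the iteration count of interior point methods, but no barrier, smoothness, error bound or nondegeneracy is assumed. The bound extends to the sum of a skew-symmetric matrix and any maximal monotone operator with bounded domain. In contrast, with scalar proximal parameters and no derivatives, every randomized method needs $\Omega(d)$ solves at an accuracy of order $1/d$.

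**Keywords** Convex optimization · Convergence rate · Monotone operator · Newton's method · Prediction-correction · Saddle point problem

## 1 Introduction

We study the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big\{\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y)\big\},\tag{1}$$

where $\mathcal X\subset\Re^n$ and $\mathcal Y\subset\Re^m$ are nonempty compact convex sets, $A\in\Re^{m\times n}$, and $\theta_1,\theta_2$ are real-valued convex functions. We write $d=n+m$.

The primal-dual hybrid gradient method (PDHG) [26] and its convergent variants [4,9] treat the two blocks separately, through subproblems of the form

$$\arg\min_{x\in\mathcal X}\Big\{\theta_1(x)+\tfrac12x^TM_1x-b_1^Tx\Big\},\qquad \arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)+\tfrac12y^TM_2y-b_2^Ty\Big\},\tag{2}$$

with $M_1=rI$ and $M_2=sI$. Xu [25] uses a PDHG step as a predictor $\tilde u^k$ and corrects it along $Q^{-T}(u^k-\tilde u^k)$, where $Q$ is the nonsymmetric matrix in the variational inequality of that step. He obtains an ergodic $\mathcal O(1/t)$ rate for $rs>\|A\|^2/4$. His direction is modelled on Newton's method, and he argues that the extra linear algebra pays off when the subproblems are expensive. He ends by asking whether a higher order of convergence holds.

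We address the question behind this proposal: *how far can a Newton-like correction reduce the number of subproblems?* We do not improve the rate of Xu's iteration itself. Instead we allow the two things that a Newton method needs. The positive definite matrices $M_i$ may be chosen freely, and the solver returns the derivative of its solution with respect to $b_i$. This derivative exists almost everywhere. For a projection onto a polyhedron it is determined by the active face. Variable matrices [13], derivatives of proximal maps [24], and both together [10] are established devices in splitting methods.

Our main result is that

$$\mathcal O\Big(\sqrt d\,\log(d/\epsilon)\,\log^4\big(d\log(1/\epsilon)\big)\Big)\tag{3}$$

such solves suffice for relative accuracy $\epsilon$, with probability at least $2/3$, on every problem (1). The dimension can be replaced by the rank of $A$ if semidefinite $M_i$ are allowed. The proof does not use function values, and it covers arbitrary maximal monotone operators with bounded domain.

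The closest earlier results are of three kinds.

- Cutting plane methods need no regularity, but use a number of oracle calls that is linear in $d$ [8,17,22].
- Interior point methods take $\mathcal O(\sqrt\nu\log(\nu/\epsilon))$ steps with a $\nu$-self-concordant barrier [18]. Barriers with $\nu=\mathcal O(d)$ always exist [3,18], but evaluating them involves high-dimensional integrals. For variational inequalities, the operator must also be compatible with the barrier.
- Semismooth and smoothing Newton methods [5,19,24] are fast under local regularity conditions. Global higher-order rates for monotone inclusions [11,16] require Lipschitz derivatives.

A different line of work reduces the number of products with $A$ when $\theta_1$ and $\theta_2$ are explicitly known [12]. To our knowledge, no bound on the number of subproblem solves that is sublinear in $d$ and polylogarithmic in $1/\epsilon$ was known for general convex blocks. Our oracle is stronger than the usual proximal one, and Section 5.2 shows that some strengthening is necessary.

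Several ingredients come from elsewhere. We use Minty's parametrization of monotone graphs [15] and smoothing by convolution, as in [5]. We keep the mean derivative of a reflected proximal map near zero, which is a matrix version of the penalty rule in vector approximate message passing [20]. Our residual estimator is the recursion of [7]. Controlling the worst deviation by a smooth potential follows the stochastic central path method [6].

Section 2 describes the prediction step, Section 3 states the method, and Section 4 proves (3). Section 5 treats an imaging example and the lower bound.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the operator, Frobenius and Schatten norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

### 2.1 The optimality condition and a basic assumption

Let

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad S=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad \mathcal T=\partial(\theta_1+\iota_{\mathcal X})\times\partial(\theta_2+\iota_{\mathcal Y}),$$

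where $\iota$ denotes an indicator function. The saddle points of (1) are the solutions of

$$0\in\mathcal T(u)+Su.\tag{4}$$

If $w=(x,y)$ and $g\in\mathcal T(w)+Sw$, the subgradient inequality gives

$$\operatorname{Gap}(w):=\max_{(x',y')\in\mathcal X\times\mathcal Y}\{\Phi(x,y')-\Phi(x',y)\}\le|g|\operatorname{diam}(\mathcal X\times\mathcal Y).\tag{5}$$

We solve (4) in the following generality.

**Assumption 1** The space $\Re^d$, $d\ge2$, is split into coordinate blocks, and $\mathcal T$ is a product of maximal monotone operators on these blocks. Its domain lies in a known ball of radius $R$. The known matrix $S$ is skew-symmetric and satisfies $\|S\|\le L$, where $L>0$.

A *subproblem solve* takes a vector $b$ and a block-diagonal matrix $M$ with $M+M^T\succ0$. It returns $(M+\mathcal T)^{-1}b$ exactly and, on request, the Jacobian of this Lipschitz map with respect to $b$. All our queries $b$ have a density, so the Jacobian exists almost surely. For problem (1) and symmetric $M$, the solve is (2).

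After translation and scaling, we may assume that the ball is the unit ball and that $L=1$. Fix $\epsilon\in(0,1/4]$ and regularize the graph of $\mathcal T$:

$$\Gamma=\{(w+\epsilon p,\,p):\ p\in\mathcal T(w)+\epsilon w\}.$$

For any pair $(z,p)\in\Re^d\times\Re^d$, we call $p+Sz$ its *residual*.

The set $\Gamma$ is the graph of the Yosida approximation of $\mathcal T+\epsilon I$. Any two of its points satisfy

$$(z-z')^T(p-p')\ge\epsilon|w-w'|^2+\epsilon|p-p'|^2 .$$

Hence the residual on $\Gamma$ is a map $G(z)$, defined on all of $\Re^d$, that is $(2/\epsilon)$-Lipschitz and $(\epsilon/2)$-strongly monotone. We denote its unique zero by $u^*$.

Suppose that $(z,p)\in\Gamma$ and $|G(z)|\le\epsilon$. Then $|p|\le\epsilon+|z|\le\epsilon+1+\epsilon|p|$, so $|p|\le2$. The point $w=z-\epsilon p$ therefore satisfies

$$g^\circ:=G(z)-\epsilon w-\epsilon Sp\in\mathcal T(w)+Sw,\qquad|g^\circ|\le4\epsilon.\tag{6}$$

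### 2.2 Structure of the prediction step

A *frame* is a triple $(u,\mu,P)$. Here $u\in\Re^d$, $\mu>0$, and $P$ is a linear bijection of $\Re^d\times\Re^d$ that acts separately on each block and satisfies

$$P(\sigma,\omega)=(z,p)\quad\Longrightarrow\quad z^Tp=\mu(|\sigma|^2-|\omega|^2).\tag{7}$$

We say that the pair $(u,-Su)+P(\sigma,\omega)$ has *coordinates* $(\sigma,\omega)$. The frame is *symmetric* if

$$P(\sigma,\omega)=\big(B(\sigma+\omega),\ \mu B^{-T}(\sigma-\omega)\big)$$

for some invertible block-diagonal $B$.

**Lemma 1** *Every frame has the following properties.*

*(a) In coordinates, $\Gamma$ is the graph $\omega=\rho(\sigma)$ of a nonexpansive map $\rho:\Re^d\to\Re^d$ that acts blockwise. One subproblem solve gives $\rho(\sigma)$ and, where it exists, the Jacobian $\rho'(\sigma)$.*

*(b) There is an orthogonal matrix $U$ such that the pairs with zero residual are those with $\sigma=U\omega$. If a pair has residual $g$, then $[g]:=\sigma-U\omega$ depends only on $g$, through a linear bijection. Moreover,*

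$$|[g]|=\sqrt2\,\min\{|(\sigma,\omega)|:\ \text{the pair has residual }g\}.\tag{8}$$

*If $(z,-Sz)$ has coordinates $(a,U^Ta)$, then*

$$(z-u)^Tg=2\mu\,a^T[g]\qquad\text{for all }g.\tag{9}$$

*(c) If $\mathcal T$ is a subdifferential and the frame is symmetric, then the matrix $M$ in the solve is symmetric, and so is $\rho'$ almost everywhere.*

*Proof* (a) By (7), $z^Tp<0$ on the nonzero elements of $P(\{0\}\times\Re^d)$. So this subspace has the form $p=-Hz$, with $H$ block-diagonal and $H+H^T\succ0$. The pairs with a given $\sigma$ form the set $p=b-Hz$, where $b$ is an invertible affine function of $\sigma$. This set meets $\Gamma$ in exactly one point, which is determined by

$$w=(M+\mathcal T)^{-1}(I+\epsilon H)^{-1}b,\qquad M=\epsilon I+(H^{-1}+\epsilon I)^{-1}.$$

Monotonicity of $\Gamma$ and (7) show that $\rho$ is nonexpansive.

(b) The residual is a surjective linear function of the coordinates. Its kernel has dimension $d$, and $|\sigma|=|\omega|$ on it because $S$ is skew-symmetric. Thus the kernel is the graph of an orthogonal matrix, which gives $[g]$ and (8). Polarizing (7) gives (9).

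(c) Now $H=\mu(BB^T)^{-1}$ is symmetric. Also $\rho(\sigma)=\operatorname{prox}_\psi(2\sigma)-\sigma$ for a convex function $\psi$, so $\rho$ is a gradient. □

Let $(\sigma^*,\omega^*)$ be the coordinates of $(u^*,-Su^*)$. Then $\omega^*=\rho(\sigma^*)$ and $\sigma^*=U\omega^*$. By (7), every pair $(z,p)$ with coordinates $(\sigma,\omega)$ and residual $g$ satisfies

$$\frac{(z-u^*)^Tg}{\mu}=|\sigma-\sigma^*|^2-|\omega-\omega^*|^2=|\sigma|^2-|\omega|^2-2\sigma^{*T}[g].\tag{10}$$

Throughout, $\xi$ is a standard Gaussian vector in $\Re^d$, and a bar denotes expectation over $\xi$. The *predictor* is the point of $\Gamma$ with coordinates $(\xi,\rho(\xi))$. We write $z(\xi)$ for its first component and $g(\xi)$ for its residual. Thus

$$[g(\xi)]=\xi-U\rho(\xi),\qquad[\bar g]=-U\bar\rho.$$

The mean Jacobian is $J:=\mathbb E\rho'(\xi)$.

### 2.3 Gaussian estimates

We use the following standard facts, where $\phi$ is a Lipschitz map and $\lambda\ge2$.

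- **(G1)** Integration by parts gives $\mathbb E\phi'=\mathbb E[\phi\,\xi^T]$. Bessel's inequality gives $|\bar\phi|^2+\|\mathbb E[\phi\,\xi^T]\|_F^2\le\mathbb E|\phi|^2$.
- **(G2)** We have $\mathbb E|\phi-\bar\phi|^2\le\frac12\big(\mathbb E\|\phi'\|_F^2+\|\mathbb E\phi'\|_F^2\big)$. Indeed, the Hermite component of degree $j\ge1$ is counted once on the left and $j$ times in $\mathbb E\|\phi'\|_F^2$, and $\|\mathbb E\phi'\|_F^2$ counts degree one again.
- **(G3)** If $\phi$ is nonexpansive and $Z$ is a matrix, then $\|Z(\phi-\bar\phi)\|_{L^\lambda}=\mathcal O(\sqrt\lambda\,\|Z\|_F)$. This follows from (G2) and Gaussian concentration [1].
- **(G4)** The average of $N$ independent copies of a random vector $Y$ differs from $\mathbb EY$ by $\mathcal O(\sqrt{\lambda/N}\,\|Y-\mathbb EY\|_{L^\lambda})$ in $L^\lambda$. This follows from symmetrization and the Khintchine–Kahane inequality [14].
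- **(G5)** The average of $N$ independent copies of a random $d\times d$ matrix of norm at most one is within $h$ of its expectation, in operator norm, with probability at least $1-2de^{-Nh^2/32}$. This is the matrix Hoeffding inequality [21].

## 3 Algorithm

### 3.1 Motivation

In a symmetric frame, put $H=\mu(BB^T)^{-1}$ and $Q=H-S$. A direct calculation gives

$$\bar g=Q(u-\bar z),\qquad[g]=B^{-1}Q^{-T}g.$$

Suppose that $J=0$. A small shift $v$ of the Gaussian then moves $\bar z$ by $Bv$ and $\bar g$ by $Q^TBv$, to first order. So $Q^T$ is the true Jacobian of the smoothed problem, and the correction matrix $Q^{-T}$, used in [25] by analogy, gives an exact Newton step. We therefore adapt the frame to keep $J$ small, while reducing $\mu$ at a relative rate of about $1/\sqrt d$.

Two difficulties arise. First, one sample of $[g(\xi)]$ has noise of order $\sqrt d$, whereas a Newton step is reliable only over a distance of order one. We therefore estimate changes of $\bar g$, and control the accumulated error by a martingale argument along the single unknown direction $\sigma^*$. Second, changing the frame can undo the progress of the Newton step. A one-dimensional search prevents this.

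### 3.2 Two search directions

We move $u$ by a vector $v$, and we move $P$ along a block-diagonal matrix $\Delta$ with $\|\Delta\|_F=1$. For $\|D\|<1$, let

$$\Sigma_1=(I-D^TD)^{1/2},\qquad\Sigma_2=(I-DD^T)^{1/2},$$

$$\mathcal R_D(\sigma,\omega)=\big(\Sigma_1^{-1}(\sigma+D^T\omega),\ \Sigma_2^{-1}(\omega+D\sigma)\big).$$

A singular value decomposition of $D$ shows that $\mathcal R_D$ preserves $|\sigma|^2-|\omega|^2$, and that $\mathcal R_D^{-1}=\mathcal R_{-D}$.

Fix $\Delta$, a vector $\hat\rho$ and a number $\gamma\in(0,1)$. For $v\in\Re^d$ and $|c|<1$, put $D=c\Delta$ and solve

$$(I-D^TU^T)a=v-D^T\hat\rho.\tag{11}$$

The *trial frame* $\mathcal F(v,c)=(u^+,\mu^+,P^+)$ is defined as follows. The pair $(u^+,-Su^+)$ has coordinates $(a,U^Ta)$, and

$$\mu^+=\gamma^2\mu,\qquad P^+=\gamma P\mathcal R_D.$$

If the frame and $D$ are symmetric, then the trial frame is symmetric, with $B^+=\gamma B(I+D)\Sigma_1^{-1}$.

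A superscript $+$ marks quantities of the trial frame. The symbols $U$ and $[\cdot]$ always refer to the old frame. Let $(\sigma,\rho(\sigma))$ be the old coordinates of the new predictor for the input $\xi$. They are determined by

$$(\sigma-a,\ \rho(\sigma)-U^Ta)=\gamma\mathcal R_D(\xi,\rho^+(\xi)).$$

Using $D^T\Sigma_2^{-1}=\Sigma_1^{-1}D^T$ and (11), we obtain

$$\sigma=\gamma\Sigma_1\xi+D^T(\rho(\sigma)-\hat\rho)+v,\qquad\rho^+(\xi)=\gamma^{-1}\Sigma_2\,\rho(\sigma)-D\xi+\text{const}.\tag{12}$$

The first equation has a unique solution because $\|D\|<1$. We define the increments

$$\alpha(\xi;v,c)=\sigma-\xi,\qquad\beta(\xi;v,c)=\rho(\sigma)-\rho(\xi),\qquad X(v,c)=\mathbb E[\beta\,\xi^T].$$

Evaluating $\beta(\xi;v,c)$ takes two subproblem solves.

### 3.3 The Newton-like primal-dual method

Let $\delta>0$ be a sufficiently small absolute constant with $1/\delta$ an integer. Let $q$ be the smallest even integer with $q\ge\log_2d$. For a run of $K$ iterations, set

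$$h=\delta^2/q,\qquad\lambda=2\log(20dK/\delta),\qquad N=\lceil\lambda^3/\delta^5\rceil.$$

Note that $q\le\lambda$. The symbol $\operatorname{avg}$ denotes an average over $N$ fresh Gaussian vectors. For odd $j$ we write $Z^{\langle j\rangle}=Z(Z^TZ)^{(j-1)/2}$.

The *state* consists of a frame and a feedback vector $e\in\Re^d$. We start from $e=0$ and the symmetric frame with

$$u=0,\qquad B=I/\delta,\qquad\mu=1/(\delta^2\epsilon).$$

Each iteration has three steps.

> **Prediction step.** Compute $\hat J=\operatorname{avg}\rho'(\xi)$ and
> $$\Delta=\hat J^{\langle q-1\rangle}/\|\hat J^{\langle q-1\rangle}\|_F,$$
> with $\Delta=I/\sqrt d$ if $\hat J=0$. Then compute $\hat\rho=\operatorname{avg}\rho(\xi)$ and set
> $$\eta=\frac h{\sqrt{d+|\hat\rho|^2}},\qquad\gamma=1-\delta\eta,\qquad f=\eta U\hat\rho-(1-\eta)[e].$$

> **Line search.** For every multiple $c$ of $\delta h$ in $[-5h,5h]$, compute
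> $$v_c=f+U\operatorname{avg}\beta(\xi;0,c),\qquad\hat\chi(c)=\operatorname{avg}\big[(\Delta\xi)^T\beta(\xi;v_c,c)\big]-c.$$
> Select a value of $c$ that minimizes $|\hat\chi(c)+\sqrt\delta\,h|$.

> **Correction step.** Move to the frame $\mathcal F(v_c,c)$, and set
> $$e^+=(1-\eta)e+\operatorname{avg}\big[g^+(\xi)-(1-\eta)g(\xi)\big].$$

After $K$ iterations, draw one more predictor $(z,p)$. Output $w=z-\epsilon p$ and the vector $g^\circ$ defined in (6).

An iteration uses $\mathcal O(N/\delta)$ solves, of which $N$ request a derivative.

## 4 Convergence

In Section 4.1, the constants in $\mathcal O(\cdot)$ are absolute and independent of $\delta$, and $\delta$ is chosen small in terms of them. Error terms for vectors and matrices are measured in the Euclidean and Frobenius norms.

### 4.1 Analysis of one iteration

A state is *regular* if

$$\|J\|_q\le\delta,\qquad|[e]|\le\sqrt\delta\,h.$$

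In the initial frame, $z-\epsilon p=2\omega/\delta$, so $|\rho|\le\delta/2$ everywhere. By (G1), the initial state is regular.

Let $\zeta$ be the sampling error of the correction step:

$$\zeta=[e^+]-(1-\eta)[e]-[\bar g^+-(1-\eta)\bar g].\tag{35}$$

An iteration is *accurate* if the following conditions hold.

- **(A1)** $\|\hat J-J\|\le h$.
- **(A2)** $|\hat\rho-\bar\rho|\le\delta\sqrt d$ and $|\Delta^T(\hat\rho-\bar\rho)|\le\delta$.
- **(A3)** Every average in the line search is within $\delta h$ of its conditional expectation.
- **(A4)** $|\zeta|\le\delta h$.

We shall often use the inequalities $\eta\sqrt d\le h$ and $\eta|\hat\rho|\le h\le\delta^2$.

**Lemma 2** *Suppose that the state is regular and that (A2) holds. For $|v|,|c|\le5h$, we have $|\beta|\le|\alpha|$ and $\|\alpha\|_{L^j}=\mathcal O(\sqrt j\,h)$ for all $j\ge2$. Moreover,*

$$\alpha=v+c\,\Delta^T(\rho(\xi)-\bar\rho)+\mathcal O(\delta h)\quad\text{in }L^2,\tag{13}$$

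$$|\bar\beta|^2+\|X\|_F^2\le|v|^2+\tfrac12c^2+\mathcal O(\delta h^2),\tag{14}$$

$$J^+=J+X-c\Delta+\mathcal O(\delta h),\tag{15}$$

$$\bar\beta(v,c)=\bar\beta(0,c)+\mathcal O(\delta h),\qquad|\bar\beta(v,c)|\le|c|/\sqrt2+\mathcal O(\delta h).\tag{16}$$

*Proof* Since $\rho$ is nonexpansive, $|\beta|\le|\alpha|$. By (12),

$$\alpha=v+D^T(\rho(\xi)-\bar\rho)+(\gamma\Sigma_1-I)\xi+D^T\beta+D^T(\bar\rho-\hat\rho).$$

We bound the last three terms.

- For $i=1,2$, we have $\|\gamma\Sigma_i-I\|_F\le\delta\eta\sqrt d+\|D\|_F^2=\mathcal O(\delta h)$. The same order holds for $\gamma^{-1}\Sigma_i-I$.
- We have $|D^T\beta|\le5h|\alpha|$, so this term can be absorbed on the left.
- By (A2), $|D^T(\bar\rho-\hat\rho)|\le5\delta h$.

Now (G3) gives the moment bound, and (13) follows.

By (G2) and regularity,

$$\mathbb E|\Delta^T(\rho-\bar\rho)|^2\le\tfrac12(1+\delta^2).$$

Thus $\mathbb E|\alpha|^2\le|v|^2+\frac12c^2+\mathcal O(\delta h^2)$, and (G1) gives (14). Equation (12) and (G1) also give $J^+=\gamma^{-1}\Sigma_2(J+X)-D$, which implies (15).

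For (16), fix $c$ and let $\phi(\xi)=\rho(\sigma)$, where $\sigma$ solves (12) with $v=0$. Put $v'=(\gamma\Sigma_1)^{-1}v$. Replacing $0$ by $\tau v$ in (12) replaces $\phi(\xi)$ by $\phi(\xi+\tau v')$. Hence, for $0\le\tau\le1$,

$$\frac d{d\tau}\bar\beta(\tau v,c)=\mathbb E[\phi(\xi+\tau v')\,\xi^T]\,v'=\big(J+X(\tau v,c)\big)v'=\mathcal O(\delta h).$$

This proves the first claim of (16). The second follows because $|\bar\beta(0,c)|\le\|\alpha(\cdot\,;0,c)\|_{L^2}\le|c|/\sqrt2+\mathcal O(\delta h)$. □

The factor $\frac12$ in (14) is the key to the method. It says that the disturbance $X$ caused by a change of frame is strictly smaller than the intended change $-c\Delta$ in (15), however nonsmooth $\mathcal T$ is.

**Lemma 3** *Suppose that the state is regular and that (A2) and (A3) hold. Then every $c$ in the grid satisfies*

$$|v_c|\le5h,\qquad v_c=f+U\bar\beta(v_c,c)+\mathcal O(\delta h).\tag{17}$$

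*The selected $c$ satisfies*

$$\chi(c):=\langle\Delta,X(v_c,c)\rangle-c=-\sqrt\delta\,h+\mathcal O(\delta h).\tag{18}$$

*Proof* We have $|f|\le1.1h$. By (16) with $v=0$,

$$|v_c|\le1.1h+5h/\sqrt2+\mathcal O(\delta h)\le5h.$$

The first claim of (16) then gives (17). This part uses only the accuracy of the average that defines $v_c$.

By (17), $|v_c|\le|f|+|\bar\beta|+\mathcal O(\delta h)$. Inserting this in (14) and using (16), we get

$$\|X\|_F^2\le|f|^2+2|f||\bar\beta|+\tfrac12c^2+\mathcal O(\delta h^2)\le\big(|f|+|c|/\sqrt2\big)^2+\mathcal O(\delta h^2).$$

Hence $\|X\|_F\le4.7h$ at $c=\pm5h$. It follows that $\chi(-5h)\ge0.3h$ and $\chi(5h)\le-0.3h$.

By (13) and the nonexpansiveness of $\rho$,

$$\|\beta(\cdot\,;v,c)-\beta(\cdot\,;v',c')\|_{L^2}\le|v-v'|+|c-c'|+\mathcal O(\delta h).$$

So at neighbouring grid points the vectors $v_c$ differ by $\mathcal O(\delta h)$, and then so do the values $\chi(c)$. Some grid point therefore satisfies (18). Since $\mathbb E[(\Delta\xi)^T\beta]=\langle\Delta,X\rangle$, condition (A3) gives $|\hat\chi-\chi|\le\delta h$ on the grid. Thus the selected point also satisfies (18). □

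**Lemma 4** *An accurate iteration maps a regular state to a regular state, and $|[e^+]|=\mathcal O(\delta h)$.*

*Proof* We have

$$[g^+(\xi)-(1-\eta)g(\xi)]=\alpha-U\beta+\eta\big(\xi-U\rho(\xi)\big).\tag{19}$$

By (13), (17) and (A2), the expectation of this vector is

$$f-\eta U\bar\rho+\mathcal O(\delta h)=-(1-\eta)[e]+\mathcal O(\delta h).$$

With (A4), this gives $|[e^+]|=\mathcal O(\delta h)$. By (8) and $\|(\gamma\mathcal R_D)^{-1}\|\le2$, the corresponding norm in the new frame is at most twice as large. It is therefore at most $\sqrt\delta\,h$.

Next put $Y=J^+-J$. By (14), (15) and (18),

$$\|Y\|_F=\mathcal O(h),\qquad\langle\Delta,Y\rangle=-\sqrt\delta\,h+\mathcal O(\delta h).$$

If $\|J\|_q\le\delta/2$, then $\|J^+\|_q\le\delta/2+\mathcal O(h)\le\delta$.

Suppose instead that $\|J\|_q>\delta/2$. Since $d^{1/q}\le2$, we have $\|J\|\ge\delta/4$, and (A1) gives $\|\hat J\|\ge\delta/8$. Let $j=q-1$ and $J_\tau=J+\tau Y$ for $0\le\tau\le1$. Since $2j\ge q$, we have $\|J_\tau-\hat J\|_{2j}=\mathcal O(h)$. Expand the product $J_\tau^{\langle j\rangle}$ around $\hat J$ and apply Hölder's inequality for Schatten norms. As $\|\hat J^{\langle j\rangle}\|_F=\|\hat J\|_{2j}^j$, this yields

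$$\frac{\|J_\tau^{\langle j\rangle}-\hat J^{\langle j\rangle}\|_F}{\|\hat J^{\langle j\rangle}\|_F}\le\Big(1+\frac{\|J_\tau-\hat J\|_{2j}}{\|\hat J\|_{2j}}\Big)^j-1=\mathcal O(qh/\delta)=\mathcal O(\delta).$$

Consequently,

$$\frac d{d\tau}\|J_\tau\|_q^q=q\langle J_\tau^{\langle j\rangle},Y\rangle=q\|\hat J^{\langle j\rangle}\|_F\big(-\sqrt\delta\,h+\mathcal O(\delta h)\big)<0.$$

Thus $\|J^+\|_q\le\|J\|_q\le\delta$. □

We measure progress by the two quantities

$$\ell=\frac{(\bar z-u^*)^T\bar g}\mu,\qquad V=\ell-\frac{(u-u^*)^Te}\mu+2d.$$

By (9) and (10),

$$\ell=|\sigma^*|^2-|\bar\rho-\omega^*|^2,\qquad V=2d-|\bar\rho|^2-2\sigma^{*T}[\bar g-e].\tag{20}$$

In the initial state, $\ell\le|\sigma^*|^2=|\omega^*|^2\le1$, so $V\le3d$.

**Lemma 5** *In a regular state,*

$$V\ge\frac{|\sigma^*|}8,\qquad\mathbb E|z(\xi)-u^*|^2\le\frac{4\mu V}\epsilon.$$

*Proof* Let $\phi(v)=\mathbb E\rho(\xi+v)$. By (G1),

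$$\phi'(v)-J=\mathbb E\big[(\rho(\xi+v)-\rho(\xi))\,\xi^T\big],$$

and this matrix has norm at most $|v|$. Hence $|\phi(v)-\bar\rho|\le1/8$ whenever $|v|\le1/4$. Nonexpansiveness and Jensen's inequality give

$$|\phi(v)-\omega^*|^2\le|v-\sigma^*|^2+d.\tag{21}$$

Write $\kappa=|\sigma^*|$. If $\kappa\ge1/4$, take $v=\sigma^*/(4\kappa)$ in (21). Then

$$|\bar\rho-\omega^*|^2\le\Big(\tfrac18+\sqrt{(\kappa-\tfrac14)^2+d}\Big)^2\le\kappa^2-\frac\kappa4+2d.$$

If $\kappa<1/4$, the same bound follows from (21) with $v=0$. Thus $\ell+2d\ge\kappa/4$.

Since $|2\sigma^{*T}[e]|\le\kappa/8$, we obtain $V\ge(\ell+2d)/2\ge\kappa/8$. Finally, strong monotonicity and (10) give

$$\frac\epsilon2\,\mathbb E|z-u^*|^2\le\mathbb E\big[(z-u^*)^Tg\big]=\mu\big(\ell+d-\mathbb E|\rho-\bar\rho|^2\big)\le2\mu V.\qquad\square$$

The next lemma is the contraction property of the method.

**Lemma 6** *An accurate iteration from a regular state satisfies*

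$$V^++\frac{h^2}{7\eta}\le V+3\eta d+2\gamma^{-2}\sigma^{*T}\zeta.\tag{22}$$

*Proof* Write $v=v_c$ and $Z=|v|^2-|\bar\beta|^2$. By (18), $\|X\|_F^2\ge c^2-\mathcal O(\sqrt\delta h^2)$. Then (14) and (16) imply

$$Z\ge\tfrac12c^2-\mathcal O(\sqrt\delta h^2)\ge|\bar\beta|^2-\mathcal O(\sqrt\delta h^2).$$

By (17), regularity and (A2), we have $v=U(\bar\beta+\eta\bar\rho)+\mathcal O(\sqrt\delta h)$. This has two consequences:

$$Z=2\eta\,\bar\rho^T\bar\beta+\eta^2|\bar\rho|^2+\mathcal O(\sqrt\delta h^2),$$

$$\eta^2|\bar\rho|^2\le2|v|^2+2|\bar\beta|^2+\mathcal O(\sqrt\delta h^2)\le6Z+\mathcal O(\sqrt\delta h^2).$$

The definition of $\eta$ and (A2) give $\eta^2|\bar\rho|^2=h^2-\eta^2d+\mathcal O(\delta h^2)$. Combining these relations, we find

$$2\bar\rho^T\bar\beta+\eta|\bar\rho|^2\ge\Big(\frac16-\mathcal O(\sqrt\delta)\Big)\frac{h^2}\eta-\frac{\eta d}6.\tag{23}$$

The mean of the new predictor has old coordinates $(\bar\alpha,\bar\rho+\bar\beta)$. Apply (10) to this pair, and apply (9) to both $u^*$ and $u^+$. With $a$ as in (11), we get

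$$\gamma^2(V^+-2d)=|\bar\alpha|^2-|\bar\rho+\bar\beta|^2-2\sigma^{*T}[\bar g^+-e^+]-2a^T[e^+].$$

By the definition of $\zeta$, we have $[\bar g^+-e^+]=(1-\eta)[\bar g-e]-\zeta$. Using (20), we conclude that

$$\gamma^2(V^+-2d)=(1-\eta)(V-2d)+2\sigma^{*T}\zeta-\big(2\bar\rho^T\bar\beta+\eta|\bar\rho|^2\big)+|\bar\alpha|^2-|\bar\beta|^2-2a^T[e^+].$$

Here $|\bar\alpha|^2=\mathcal O(h^2)=\mathcal O(\delta h^2/\eta)$. By (11), $|a|=\mathcal O(h+h|\hat\rho|)=\mathcal O(h^2/\eta)$, so Lemma 4 gives $|a^T[e^+]|=\mathcal O(\delta h^2/\eta)$. Inserting (23), we obtain

$$\gamma^2V^+\le(1-\eta)V+\frac{13}6\eta d+2\sigma^{*T}\zeta-\frac{h^2}{7\eta}.$$

Since $V\ge0$ and $1-\eta\le\gamma^2\le1$, division by $\gamma^2$ gives (22). □

**Lemma 7** *An iteration from a regular state is inaccurate with conditional probability at most $30e^{-\lambda}/\delta$. Condition further on all samples drawn before the correction step. If these satisfy (A1)–(A3), then*

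$$\mathbb E\zeta=0,\qquad\mathbb E|\zeta|^2\le(\delta h)^2,\qquad\mathbb P(|\zeta|>\delta h)\le e^{-\lambda}.$$

*Proof* There are at most $30/\delta$ conditions. We take them in the order in which the samples are drawn, assuming that the earlier ones hold.

By (G5) and $q\le\lambda$, condition (A1) fails with probability at most $e^{-\lambda}$.

For the other conditions, we bound the centered summands in $L^\lambda$.

- In (A2), the bounds are $\mathcal O(\sqrt{\lambda d})$ and $\mathcal O(\sqrt\lambda)$, by (G3). Note that $\Delta$ is fixed before these samples are drawn.
- In (A3), the bound is $\mathcal O(\lambda h)$, by Lemma 2, the bound $|v_c|\le5h$ and the Cauchy–Schwarz inequality.
- In (A4), the bound is $\mathcal O(\sqrt\lambda\,h)$, by (19), Lemma 2 and (G3).

By (G4) and the choice of $N$, each error has $L^\lambda$ norm at most $\mathcal O(\delta^{3/2})$ times its tolerance. Markov's inequality bounds each failure probability by $e^{-\lambda}$. The moment bound for $\zeta$ follows as well, and $\mathbb E\zeta=0$ because the last batch is fresh. □

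### 4.2 Convergence rate

From now on $\delta$ is fixed.

**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, let $\epsilon\in(0,1/4]$, and run the method for*

$$K=\lceil C\sqrt d\,\log d\,\log(d/\epsilon)\rceil$$

*iterations. With probability at least $2/3$, its output satisfies*

$$g^\circ\in\mathcal T(w)+Sw,\qquad|g^\circ|\le4\epsilon LR.$$

*The number of subproblem solves is bounded by (3).*

*Proof* We work in the normalization $L=R=1$. Put $\tau=Kh/\sqrt d$. For large $C$, this is a large multiple of $\log(d/\epsilon)$, and in particular $\tau\ge1$.

Let $\mathcal G_k$ be the event that the first $k$ iterations are accurate. On this event the $k$th state is regular, by Lemma 4. Lemma 7 and the choice of $\lambda$ give $\mathbb P(\mathcal G_K)\ge0.9$. Define

$$W_k=\Big(V_k+\sum_{i<k}\frac{h^2}{7\eta_i}\Big)\mathbf 1_{\mathcal G_k}.$$

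By Lemma 5, $W_k\ge0$.

Condition on all samples drawn before the correction step of iteration $k$. If $\mathcal G_k$ or one of (A1)–(A3) fails, then $W_{k+1}=0$. Otherwise (22) and $\eta_k\le h/\sqrt d$ give

$$W_{k+1}\le\big(W_k+3h\sqrt d+2\gamma^{-2}\sigma^{*T}\zeta\big)\mathbf 1_{\{|\zeta|\le\delta h\}}.$$

By Lemma 7 and the Cauchy–Schwarz inequality,

$$\big|\mathbb E[\zeta\mathbf 1_{\{|\zeta|\le\delta h\}}]\big|=\big|\mathbb E[\zeta\mathbf 1_{\{|\zeta|>\delta h\}}]\big|\le\delta he^{-\lambda/2}\le\frac{\delta h}K.$$

Lemma 5 gives $|\sigma^*|\le8W_k$. Hence

$$\mathbb EW_{k+1}\le\Big(1+\frac1K\Big)\mathbb EW_k+3h\sqrt d.$$

Since $W_0\le3d$, we obtain $\mathbb EW_K\le17\tau d$.

By Markov's inequality, with probability at least $0.8$ the event $\mathcal G_K$ occurs and $W_K\le170\tau d$. In that case,

$$\sum_{k<K}\eta_k\ge\frac{K^2}{\sum_{k<K}1/\eta_k}\ge\frac{K^2h^2}{1190\,\tau d}=\frac\tau{1190},$$

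and therefore

$$\mu_K\le\frac{e^{-\delta\tau/595}}{\delta^2\epsilon}.$$

Apply Lemma 5 and Markov's inequality to the final predictor. With overall probability at least $0.7$,

$$|z-u^*|^2\le\frac{40\mu_KV_K}\epsilon\le\frac{6800\,\tau d}{\delta^2\epsilon^2}\,e^{-\delta\tau/595}\le\frac{\epsilon^4}4,$$

provided that $C$ is large enough. Then $|G(z)|\le\epsilon$, and (6) gives the claim.

The number of solves is $\mathcal O(KN)$, and $N=\mathcal O(\log^3(d\log(1/\epsilon)))$. This proves (3). □

The method returns $g^\circ$, so success can be checked. Independent repetitions therefore reduce the failure probability geometrically.

**Theorem 2** *Consider problem (1), with $\|A\|\le L$ and with $\mathcal X\times\mathcal Y$ contained in a known ball of radius $R$. Let $\epsilon\in(0,1/4]$. With probability at least $2/3$, the method finds $w\in\mathcal X\times\mathcal Y$ with*

$$\operatorname{Gap}(w)\le8\epsilon LR^2.$$

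*It uses only subproblems (2) with symmetric positive definite matrices, and their derivatives. Their number is bounded by (3).*

*If $A\ne0$, then $d$ can be replaced by $2\operatorname{rank}A$ under the following modification. The quadratic and linear terms in (2) depend only on the projections of $x$ and $y$ onto the row and column spaces of $A$. The solver returns a minimizer and the derivative of its projection.*

*Proof* The initial frame is symmetric. If the current frame is symmetric, then $\hat J$ and $\Delta$ are almost surely symmetric by Lemma 1(c), and so are all trial frames. Thus every solve has the form (2). The first claim follows from Theorem 1 and (5).

For the second claim, write $A=E_2A_0E_1^T$, where $E_1$ and $E_2$ each have $\operatorname{rank}A$ orthonormal columns. Define

$$\vartheta_1(x_0)=\min\{\theta_1(x):x\in\mathcal X,\ E_1^Tx=x_0\},$$

and define $\vartheta_2$ in the same way. These are closed proper convex functions with bounded domains. Their subproblems are the modified subproblems in the statement. Apply Theorem 1 to the saddle point problem with data $(\vartheta_1,A_0,\vartheta_2)$. The minimizers returned by the last solve attain the minima that define $\vartheta_1$ and $\vartheta_2$. They therefore have the same gap as their projections. □

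## 5 An application and a lower bound

### 5.1 Image restoration problems

The method preserves any block structure of $\mathcal T$. Consider isotropic total variation inpainting of an image with $n$ pixels. Here $\mathcal X=[0,1]^n$, the function $\theta_1$ is a separable data term, $\mathcal Y$ is a product of unit discs, $\theta_2=0$, and $A$ is the negative discrete gradient. All blocks have dimension one or two, so a subproblem solve is one sweep of pixelwise minimizations.

The remaining work in an iteration is blockwise algebra and a bounded number of linear systems. Indeed, in a symmetric frame,

$$U=B^{-1}Q^{-T}QB,\qquad u^+=u+2\mu\,(H^+-S)^{-1}B^{-T}(I+D)^{-1}(v-D\hat\rho).$$

The matrices $Q$ and $H^+-S$ have the sparsity of the pixel grid.

Theorem 2 thus gives $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ iterations. Up to logarithms, this matches an interior point method for the corresponding second-order cone program. The bound is unchanged if the data term and the discs are replaced by arbitrary pixelwise convex functions and compact convex sets. No barrier has to be designed for them.

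### 5.2 Comparison

We now show that the usual proximal oracle does not permit the bound (3). For deterministic methods, lower bounds that are linear in the dimension were proved in [23]. Our method is randomized, so we include a short argument that covers randomized methods. Like the gradient lower bound in [2], it uses the conditional distribution of a random matrix.

**Proposition 1** *For every $k\ge4$ there is a family of problems (1) with $d=3k$, $\|A\|=1$ and $R=\sqrt2$, in which only $\mathcal X$ is unknown, that has the following property. Suppose that a randomized method solves at most $(k-3)/2$ $x$-subproblems, each with $M_1$ a multiple of the identity and without derivatives. Then on some member of the family, with probability at least $4/5$, its output is infeasible or has gap at least $1/(100k)$.*

*Proof* Let $t=1/(10\sqrt k)$, and let $e_1$ be the first unit vector of $\Re^k$. For an orthogonal $k\times k$ matrix $O$, take

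$$\mathcal X=\Big\{\tfrac1{\sqrt2}(z,Oz):|z|\le1\Big\},\qquad A=\tfrac1{\sqrt2}(I,-I),\qquad\theta_1=0,\qquad\theta_2(y)=-t\,e_1^Ty,$$

and let $\mathcal Y$ be the unit ball. The primal objective is

$$\pi(z)=\big|te_1-\tfrac12(I-O)z\big|.$$

Each permitted subproblem is a projection onto $\mathcal X$. It can be computed with one product with $O^T$ and one with $O$. Project the output onto $\mathcal X$ in the same way, which does not change a feasible output. The resulting value of $\pi$ is then determined by the answers to fewer than $k$ products.

Let $O$ be Haar distributed, and fix the internal randomness of the method. By induction on the number of products, the answers prescribe $O$ on a proper subspace and leave it uniformly distributed among its orthogonal extensions. Hence $\det O$ is independent of the answers, and so of the output value $\pi$.

Conditionally on $\det(-O)=-1$, the matrix $O$ has a unit fixed vector $\nu$. By conjugation invariance, we may take $\nu$ uniform on the sphere. The density of $\nu_1$ is at most $\sqrt{k/(2\pi_0)}$, where $\pi_0=3.14\ldots$, so $|\nu_1|\ge t$ with probability at least $0.92$. Since $\nu^T(I-O)=0$, every $z$ then satisfies $\pi(z)\ge t|\nu_1|\ge t^2$. By independence, the output value is at least $t^2$ with probability at least $0.92$ also when $\det(-O)=1$.

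When $\det(-O)=1$, write $O=(I-2e_1e_1^T)O'$. Then $O'$ is uniform on the other component of the orthogonal group, and its fixed vector $\nu$ satisfies $(I-O)\nu=2\nu_1e_1$. If $|\nu_1|\ge t$, the point $z=t\nu/\nu_1$ is feasible and $\pi(z)=0$. So the optimal value is zero with probability at least $0.92$.

Thus, conditionally on $\det(-O)=1$, the gap is at least $t^2$ with probability at least $0.84$. Averaging over the internal randomness, we find a fixed $O$ with the required property. □

On the same family, Theorem 2 gives a gap below $1/(100k)$ after $\mathcal O(\sqrt k\log^5k)$ solves. The proposition applies in particular to PDHG, to the Chambolle–Pock method, and to every correction of them that uses only their subproblem solutions, including that of [25].

## 6 Conclusions

With freely chosen proximal matrices and derivatives of the subproblem solutions, a Newton-like correction solves every problem (1) on bounded sets in $\sqrt d\,\log(d/\epsilon)$ subproblem solves, up to polylogarithmic factors. The same holds for every monotone inclusion that satisfies Assumption 1. In place of a barrier, the method uses a proximal frame in which the reflected proximal map has a small mean derivative, and inequality (14) shows that such a frame can always be maintained.

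These are complexity results for exact subproblem solves and exact arithmetic. The constants in our analysis are large, and we have not tested the method numerically. We do not know whether $\sqrt d$ is optimal for this oracle, whether a deterministic method can attain it, or whether variable matrices without derivatives already allow a bound sublinear in $d$.

## References

1. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
2. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: COLT (2020)
3. Bubeck, S., Eldan, R.: The entropic barrier: a simple and optimal universal self-concordant barrier. In: COLT (2015)
4. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)
5. Chen, C., Mangasarian, O.L.: A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl. 5, 97–138 (1996)
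6. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. J. ACM 68 (2021)
7. Cutkosky, A., Orabona, F.: Momentum-based variance reduction in non-convex SGD. In: NeurIPS (2019)
8. Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
9. He, B.S., Yuan, X.M.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. 5, 119–149 (2012)
10. Houska, B., Frasch, J., Diehl, M.: An augmented Lagrangian based algorithm for distributed nonconvex optimization. SIAM J. Optim. 26, 1101–1127 (2016)
11. Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
12. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426 (2025)
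13. Kontogiorgis, S., Meyer, R.R.: A variable-penalty alternating directions method for convex optimization. Math. Program. 83, 29–53 (1998)
14. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
15. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)
16. Monteiro, R.D.C., Svaiter, B.F.: Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optim. 22, 914–935 (2012)
17. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52–78 (2010)
18. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
19. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. 58, 353–367 (1993)
20. Rangan, S., Schniter, P., Fletcher, A.K.: Vector approximate message passing. IEEE Trans. Inf. Theory 65, 6664–6684 (2019)
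21. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434 (2012)
22. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. 73, 291–341 (1996)
23. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016)
24. Xiao, X., Li, Y., Wen, Z., Zhang, L.: A regularized semi-smooth Newton method with projection steps for composite convex programs. J. Sci. Comput. 76, 364–389 (2018)
25. Xu, S.J.: A search direction inspired primal-dual method for saddle point problems. Preprint
26. Zhu, M., Chan, T.F.: An efficient primal-dual hybrid gradient algorithm for total variation image restoration. CAM Report 08-34, UCLA (2008)
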